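# Confidence-Error Sieving Has a Critical Threshold of One Third

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence-error sieving (CONFES) trains a classifier only on samples whose given label has a predicted probability within $\alpha$ of the largest one. Its existing analysis concerns one sieving step, applied to a model that is assumed to be accurate. We ask how large $\alpha$ can be when the model keeps training on the output of its own sieve. For linear softmax models trained by online stochastic gradient descent, the answer is exactly $1/3$ for four or more classes, and $1/2$ for three. At or below this value, the classification error and the sieving error tend to zero from a warm start, with high probability, under Lipschitz, diagonally dominant, instance-dependent noise. Above it, there are problems with balanced classes and arbitrarily small symmetric noise on which small-step training fails to converge from every initialization. The cause is that three-way ties admit labels of unbounded loss. We also show that the likelihood-ratio sieve succeeds between $1/3$ and $1/2$, and that a probability floor gives confidence error the same range.

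## 1 Introduction

Sample sieving handles label noise by letting the model decide which labels to learn from. Torkzadehmahani et al. (2023) base this decision on the *confidence error*, which is the probability of the predicted label minus the probability of the given label. Their algorithm, CONFES, keeps a sample if this difference is at most a threshold $\alpha$, and it lowers the threshold to zero during training.

Their error bounds are controlled by the distance between the model's confidence and the noisy posterior. Training on sieved data need not keep this distance small. Once the wrong labels are removed, the model should become certain even though the noisy posterior is not. The bounds therefore do not tell us whether sieving and training improve each other, or how far the threshold has to be lowered.

We show that the answer is decided at points where several classes almost tie. Suppose the weights have a large norm $r$. Two-way ties have probability of order $1/r$, and they push $r^2$ upward at a rate of the same order. An $m$-way tie has probability of order $r^{1-m}$. If $\alpha>1/m$, every label passes the sieve there, including labels whose loss is of order $r$. These labels pull $r^2$ downward at a rate of order $r^{2-m}$. The two effects are comparable at $m=3$, however many classes there are. The rest of the paper turns this count into a proof.

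**Contributions.**

- We prove that online CONFES converges from a warm start for every threshold schedule in $[0,1/3]$, or in $[0,1/2]$ for three classes. With a constant step size, the classification error and both types of sieving error are $O(t^{-1/3}\log t)$ after $t$ samples.
- We prove that neither interval can be enlarged. For many classes, the failure occurs with a fixed triangular distribution for the relevant features.
- We separate confidence error from the likelihood ratio. The two rules are equivalent for two classes. With four or more, matched thresholds in $(1/3,1/2]$ can make the first fail while the second converges.

## 2 Related Work

Zheng et al. (2020) introduced the likelihood-ratio test (LRT) for noisy labels. They bound the error of one correction step in terms of how well the model approximates the noisy posterior, and the analysis of CONFES follows the same route. Confident Learning (Northcutt et al., 2021) also places conditions on the predicted probabilities. CORES² (Cheng et al., 2021) studies minimizers of a regularized risk.

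The closest guarantee for an iterated confidence rule is that of Zhang et al. (2021). It concerns binary label correction with unlimited data. It assumes a pointwise accuracy condition on the retrained model, and the final error is bounded in terms of the tolerance in that condition. Their multiclass extension uses the same difference of confidences as CONFES, and they remark that a difference of logarithms is more robust in practice. Our result is multiclass, applies after finitely many samples, and derives the accuracy of the later models from the updates themselves. In exchange, we restrict attention to linear models.

Other work studies loss-based trimming (Shen & Sanghavi, 2019) or designs new noise-tolerant algorithms for multiclass linear classifiers (Adhikari & Zeng, 2026; Diakonikolas et al., 2026). We know of no earlier result that determines the admissible thresholds of a confidence sieve.

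Our convergence proof draws on known ideas about updates near a decision boundary. Mussmann & Liang (2018) relate such updates to the zero-one loss. Diakonikolas et al. (2020) use their correlation with the true weights to learn halfspaces under Massart noise. Kühn et al. (2026) derive cube-root scaling for online softmax training from pairwise boundary layers. The exponent in our rate comes from that mechanism, and its equality with the critical threshold is a coincidence. The threshold arises where the pairwise description stops being valid.

## 3 The Critical Sieving Threshold

We first describe the model and the algorithm. We then determine which labels pass the sieve near a tie, estimate the expected update, and prove the main theorem.

### 3.1 Background

There are $k\ge3$ classes and features $x\in\mathbb R^d$. Write $\bar x=(x,1)$. A model is a $k\times(d+1)$ matrix $W$ whose rows sum to zero. Its logits are $z=W\bar x$, its confidences are $p=\operatorname{softmax}(z)$, and its prediction is $y'=\arg\max_j z_j$, with a fixed rule for ties. Matrices carry the Frobenius inner product.

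The clean label is $H^*(x)=\arg\max_j z_j^*$, where $z^*=W^*\bar x$ and $\|W^*\|=1$. If $H^*(x)=i$, the observed label $\tilde y$ equals $j$ with probability $\tau_{ij}(x)$. The boundary between classes $i$ and $j$ is
$$B_{ij}=\{x: z_i^*=z_j^*>z_l^*\text{ for all }l\ne i,j\}.$$
A problem is *regular* if it satisfies three conditions.

- **(A1)** The features have a density $\rho$ that is Lipschitz on $\mathbb R^d$ and has bounded support.
- **(A2)** The map $x\mapsto z^*$ is onto the zero-sum hyperplane of $\mathbb R^k$, and each $B_{ij}$ contains a point where $\rho>0$.
- **(A3)** Each $\tau_{ij}$ is Lipschitz on $\mathbb R^d$, and there is $\gamma>0$ with $\tau_{ii}\ge\tau_{ij}+\gamma$ for all $j\ne i$.

Surjectivity holds for generic weights when $d\ge k-1$. Condition (A3) includes symmetric noise of rate below $1-1/k$ and pairflip noise of rate below $1/2$.

The confidence error is $E_C=p_{y'}-p_{\tilde y}$. At step $t$, *online CONFES* draws a fresh sample and takes a cross-entropy step if the sample is kept:
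$$W_{t+1}=W_t+\eta_tg_t,\qquad g=v\bar x^\top,\qquad v=\mathbf 1\{E_C\le\alpha_t\}(e_{\tilde y}-p).\tag{1}$$
The thresholds $\alpha_t$ and step sizes $\eta_t\in(0,1]$ are deterministic, and $\sum_t\eta_t=\infty$. We write $\mathbb E_t$ for expectation given the past.

We measure the classification error and the sieving error:
$$\operatorname{err}(W)=\Pr[y'\ne H^*(x)],$$
$$\operatorname{sv}_\alpha(W)=\Pr[\tilde y\ne H^*(x),\,E_C\le\alpha]+\Pr[\tilde y=H^*(x),\,E_C>\alpha].$$

Table 1 lists the remaining notation. The positive constants $c,C$ depend on the problem and may change between lines. When $\delta\le1$, we have $r\delta/2\le\xi\le r\delta$.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $z_{(j)},\ p_{(j)}$ | The $j$-th largest logit and confidence; that class has *rank* $j$ |
| $\Delta_j$ | The gap $z_{(1)}-z_{(j)}$ |
| $r,\ \delta$ | The norms of $W$ and of $W/r-W^*$ |
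| $W^\perp,\ \xi$ | The component $W-\langle W,W^*\rangle W^*$ and its norm |
| $\mathcal K(\epsilon)$ | The cone of nonzero $W$ with $\delta\le\epsilon$ |
| $\nu$ | Surface measure on $B_{ij}$, divided by the norm of $\nabla(z_i^*-z_j^*)$ |

**Lemma 1.** For a regular problem there are $\epsilon_0\in(0,1]$ and a ball $\Omega$ such that (a)–(c) hold for all $W\in\mathcal K(\epsilon_0)$.

(a) For distinct classes $i_1,\dots,i_m$, the vector $(z_{i_1}-z_{i_2},\dots,z_{i_1}-z_{i_m})$ has density at most $Cr^{1-m}$. So does $(\Delta_2,\dots,\Delta_m)$. Both statements also hold for $x$ uniform on $\Omega$.

(b) For locally bounded measurable $G$,
$$|\mathbb EG(z)-\mathbb EG(rz^*)|\le C\delta\int_\Omega|G(rz^*)|\,dx.$$

(c) We have $\operatorname{err}(W)\le C\delta$ and
$$N(W):=\sum_{i<j}\int_{B_{ij}}|z_i-z_j|\,\rho\,d\nu\ge c\xi.$$

(d) Moreover, for every $\epsilon>0$, all models with sufficiently small classification error lie in $\mathcal K(\epsilon)$.

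*Proof.* Let $M$ be a right inverse of the linear part of $x\mapsto z^*$, and put $Ax=x+M(W/r-W^*)\bar x$. Then $z(x)=rz^*(Ax)$. For small $\delta$, the affine map $A$ is invertible and within $O(\delta)$ of the identity. By (A1), the density of $Ax$ is supported in a fixed ball $\Omega$ and differs from $\rho$ by at most $C\delta$. This proves (b).

A surjective affine map sends a bounded, compactly supported density to a bounded density. Scaling by $r$ gives the first claim of (a), and summing over the possible top $m$ classes gives the second.

A misclassification requires $|z_i^*-z_j^*|\le C\delta$ for some pair, so $\operatorname{err}(W)\le C\delta$. The function $N$ is a seminorm. If $N(W)=0$, then (A2) implies that the rows satisfy $w_i-w_j=\lambda_{ij}(w_i^*-w_j^*)$. Sum these equations around a triangle. Since $w_i^*-w_j^*$ and $w_j^*-w_l^*$ are independent, $\lambda_{ij}=\lambda_{jl}=\lambda_{li}$. Hence the kernel of $N$ is $\mathbb RW^*$, and (c) follows by equivalence of norms.

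For (d), suppose $\operatorname{err}(W_n)\to0$. Then $W_n\ne0$ eventually. Let $U$ be a limit point of $W_n/\|W_n\|$. Wherever $\rho>0$ in the interior of class $i$, we have $(U\bar x)_i\ge(U\bar x)_j$ for all $j$, since otherwise a fixed ball would be misclassified along a subsequence. Continuity gives $N(U)=0$, so $U=\pm W^*$. The same inequalities exclude the minus sign. ∎

### 3.2 Confidence Error near Ties

**Lemma 2.** Let $0\le\alpha<1$ and $2\le m<k$.

(a) If a label other than $y'$ is kept, then $\Delta_2\le\log\frac{2k}{1-\alpha}$. For every sample, $\|v\|\le Ce^{-\Delta_2}/(1-\alpha)$.

(b) If $\alpha>1/m$ and $\Delta_m\le\log(m\alpha)$, every label is kept.

(c) If $\alpha\le1/m$ and a label of rank greater than $m$ is kept, then $\Delta_m\le Ce^{-\Delta_{m+1}}$.

*Proof.* We have $1-p_{(1)}\le ke^{-\Delta_2}$, which bounds $\|v\|$ when $\tilde y=y'$. Keeping another label requires $\alpha\ge2p_{(1)}-1\ge1-2ke^{-\Delta_2}$. Since $\|v\|\le2$, this proves (a).

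In (b), $p_{(1)}\le e^{\Delta_m}/m\le\alpha$.

In (c), $p_{(1)}\le1/m+p_{(m+1)}$, and therefore
$$p_{(1)}-p_{(m)}\le\sum_{l\le m}(p_{(1)}-p_{(l)})=mp_{(1)}-1+\sum_{l>m}p_{(l)}\le kp_{(m+1)}.$$
Thus $1-e^{-\Delta_m}\le ke^{-\Delta_{m+1}}$. If the right side is at most $1/2$, then $\Delta_m\le2ke^{-\Delta_{m+1}}$. Otherwise $\Delta_m\le\Delta_{m+1}\le\log 2k$, and the claim holds with a larger constant. ∎

Once $\alpha$ exceeds $1/m$, an $m$-way tie therefore opens a window of fixed width through which any label can pass. At or below $1/m$, the window shrinks exponentially as the remaining classes fall behind. This leads us to define
$$\alpha_k^*=\begin{cases}1/2,&k=3,\\ 1/3,&k\ge4.\end{cases}$$

The effect of a sample on the weight norm is governed by
$$\langle g,W\rangle=\langle v,z\rangle=\mathbf 1\{\text{kept}\}\big[\Phi(z)-(z_{(1)}-z_{\tilde y})\big],\tag{2}$$
where
$$0\le\Phi(z):=\sum_lp_l(z_{(1)}-z_l)\le\Delta_2e^{-\Delta_2}+Ce^{-\Delta_3/2}.\tag{3}$$

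We compare CONFES with a rule that sees only two classes. Put
$$b=\log\frac{1+\alpha}{1-\alpha},\qquad\phi(u)=\frac{\mathbf 1\{u\ge-b\}}{1+e^u}.$$
For $\alpha\le1/2$, we have $b\le\log3$ and $\phi(u)\le3e^{-|u|}$. For a pair $\{i,j\}$, define
$$v^{ij}=\big[\mathbf 1\{\tilde y=i\}\phi(z_i-z_j)-\mathbf 1\{\tilde y=j\}\phi(z_j-z_i)\big](e_i-e_j).$$
Let $\bar v$ be $v^{ij}$ for the top two classes of $z$. This *two-class rule* always keeps rank one, keeps rank two if $\Delta_2\le b$, and rejects the other ranks.

**Lemma 3.** Uniformly over $\alpha\in[0,\alpha_k^*]$ and $W\in\mathcal K(\epsilon_0)$ with $r\ge1$,
$$\mathbb E\|v-\bar v\|+\mathbb E|\langle v-\bar v,z\rangle|\le\frac C{r^2},\qquad\mathbb E\|v\|^2+\mathbb E\langle v,z\rangle^2\le\frac Cr.\tag{4}$$

*Proof.* Lemmas 1(a) and 2(a) give the bound on $\mathbb E\|v\|^2$. For the other terms we split by the rank of $\tilde y$, and integrate using Lemma 1(a).

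*Ranks one and two.* By (2), (3) and Lemma 2(a), $|\langle v,z\rangle|\le Ce^{-\Delta_2/2}$. The contribution to its second moment is $O(1/r)$.

Let $q=p_{(1)}+p_{(2)}$, so that $1-q\le ke^{-\Delta_3}$. Let $\bar p$ be $p$ conditioned on the top two classes. If both rules keep the sample, then $v-\bar v=\bar p-p$. Here $\|\bar p-p\|\le2(1-q)$ and
$$|\langle\bar p-p,z\rangle|\le(1-q)\Delta_2+\sum_{l\ge3}\Delta_le^{-\Delta_l}\le Ce^{-\Delta_3/2}.$$
Both bounds have expectation $O(r^{-2})$.

The rules can disagree only at rank two, where $E_C=q\tanh(\Delta_2/2)$. Disagreement means that CONFES keeps the sample and
$$\alpha<\tanh(\Delta_2/2)\le\alpha+ke^{-\Delta_3}.$$
By Lemma 2(a), $\Delta_2$ is then bounded. Since $\alpha=\tanh(b/2)$, it follows that $|\Delta_2-b|\le Ce^{-\Delta_3}$. This event has probability $O(r^{-2})$, and $v$ and $\langle v,z\rangle$ are bounded on it.

*Rank three.* Here $\bar v=0$ and $\|v\|+|\langle v,z\rangle|\le C(1+\Delta_3)$. By Lemma 2(c) with $m=2$, a kept sample has $\Delta_2\le Ce^{-\Delta_3}$. Each contribution is at most $Cr^{-2}\int_0^\infty(1+s)^2e^{-s}ds$.

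*Higher ranks.* These exist only if $k\ge4$, so $\alpha\le1/3$. By Lemma 2(c), a kept sample has $\Delta_3\le Ce^{-\Delta_4}$, which has probability $O(r^{-3})$. Since $\|v\|\le2$ and $|\langle v,z\rangle|\le Cr$, the contributions are within the bounds in (4). ∎

### 3.3 Expected Update

**Lemma 4.** There are $\epsilon_1\in(0,\epsilon_0]$ and $R\ge1$ such that, uniformly over $\alpha\in[0,\alpha_k^*]$ and $W\in\mathcal K(\epsilon_1)$ with $r\ge R$,
$$\frac cr\le\mathbb E\langle g,W\rangle\le\frac Cr,\qquad\mathbb E\langle g,W^\perp\rangle\le\frac{C-c\xi}r.\tag{5}$$

*Proof.* Put $I=\mathbb E\langle v,z\rangle$ and $J=\mathbb E\langle v,rz^*\rangle$. By Lemma 3, replacing $v$ with $\bar v$ changes $I$ by $O(r^{-2})$ and $J$ by $O(r^{-1})$.

*Passing to the true pair.* We next replace the top pair of $z$ with the top pair of $z^*$. Suppose the pairs differ, and let $\{i,j\}$ be either one. Since $\|z-rz^*\|\le C\xi$, some third class $l$ satisfies
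$$\min(|z_l-z_i|,|z_l-z_j|)\le C\xi.$$
With $u=z_i-z_j$, we also have
$$|\langle v^{ij},z\rangle|\le C|u|e^{-|u|},\qquad|\langle v^{ij},rz^*\rangle|\le C(|u|+\xi)e^{-|u|}.$$
By Lemma 1(a) for three classes, the replacement changes $I$ by $O(\xi/r^2)$ and $J$ by $O(\xi(1+\xi)/r^2)$.

*Integrating across a boundary.* By (A2), there is a vector $n_i$ along which every difference $z_i^*-z_l^*$, $l\ne i$, increases at unit rate. The region where the first and second true classes are $i$ and $j$ is parametrized by
$$x=x'+sn_i,\qquad x'\in B_{ij},\quad s>0,\qquad dx=d\nu(x')\,ds.$$
Only a fixed bounded set of points $x'$ contributes. Along each line, $u=z_i-z_j=u_0+\kappa rs$. Here $u_0=(z_i-z_j)(x')$ satisfies $|u_0|\le C\xi$, and $\kappa=1+O(\delta)$.

Change variables from $s$ to $u$. The Lipschitz functions $\rho\tau_{ii}$ and $\rho\tau_{ij}$ differ from their values at $x'$ by at most $Cs\le C(|u|+\xi)/r$. We freeze them at $x'$ and replace $\kappa$ by one. With
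$$h(u)=\tau_{ii}(x')\phi(u)-\tau_{ij}(x')\phi(-u),$$
the exponential decay of $\phi$ gives
$$I=\frac1r\sum_{i\ne j}\int_{B_{ij}}\Big[\int_{u_0}^\infty u\,h(u)\,du\Big]\rho\,d\nu+O\Big(\frac{1+\xi}{r^2}\Big),\tag{6}$$
$$J=\frac1r\sum_{i\ne j}\int_{B_{ij}}\Big[\int_{u_0}^\infty(u-u_0)h(u)\,du\Big]\rho\,d\nu+O\Big(\frac1r+\frac{(1+\xi)^2}{r^2}\Big).\tag{7}$$
Each boundary appears twice in these sums, with opposite signs of $u_0$.

*The integral in (6).* Since $b\le\log3$,
$$P:=\int_b^\infty\frac{u\,du}{1+e^u}\ge\frac{\pi^2}{12}-\frac{b^2}4>0.51,\qquad Q:=\int_0^bu\tanh\frac u2\,du\le\frac{b^3}6<0.23.$$
Write
$$uh(u)=(\tau_{ii}-\tau_{ij})\,u\phi(u)+\tau_{ij}\,u\big(\phi(u)-\phi(-u)\big).$$
The function $u(\phi(u)-\phi(-u))$ is even. It equals $-u\tanh(u/2)$ on $(0,b]$ and $u/(1+e^u)$ on $(b,\infty)$. Its integral over $(u_0,\infty)$ is therefore at least $P-2Q>1/20$ if $u_0\le b$, and is positive otherwise.

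The function $u\phi(u)$ is nonpositive on the negative axis, is positive on the positive axis, and has total integral $P-Q$. Its integral over $(u_0,\infty)$ is thus positive, and is at least $P-Q$ if $u_0\le0$.

The bracket in (6) is consequently bounded and nonnegative, and it is at least $\tau_{ii}/20\ge\gamma/20$ when $u_0\le0$. Since $(1+\xi)/r\le1/R+\epsilon_1$, taking $R$ large and $\epsilon_1$ small gives $c/r\le I\le C/r$.

*The integral in (7).* If $u_0\ge0$, the bracket is bounded. If $u_0<0$, extending the integral to $\mathbb R$ changes it by $O(1)$, because $|u-u_0|\le|u|$ for $u\le u_0$. Also,
$$\int_{\mathbb R}h=(\tau_{ii}-\tau_{ij})\log(1+e^b)\ge\gamma\log2.$$
In both cases the bracket is at least $(\gamma\log2)(-u_0)_+-C$. The sum in (7) is therefore at least $(\gamma\log2)N(W)-C$. By Lemma 1(c), after adjusting $R$ and $\epsilon_1$, we obtain $J\ge(c\xi-C)/r$.

Finally, $\mathbb E\langle g,W^\perp\rangle=I-r^{-1}\langle W,W^*\rangle J$, and $r^{-1}\langle W,W^*\rangle\in[1/2,1]$. ∎

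The first inequality in (5) says that the model becomes more confident. The second says that it is pulled toward the true ray whenever it is more than a constant distance away.

### 3.4 Probability of Error

We consider two cases: (I) the threshold is at most $\alpha_k^*$, and (II) it is held above $\alpha_k^*$.

**Theorem 1.** Let $k\ge3$.

**Case (I).** For every regular problem there are $\epsilon,r_*,C>0$ with the following property. Suppose that $\operatorname{err}(W_0)\le\epsilon$, $r_0\ge r_*$, and $\alpha_t\in[0,\alpha_k^*]$ for all $t$. Put $S_t=r_0^3+\sum_{n<t}\eta_n$. With probability at least $1-C/r_0^2$, simultaneously for all $t$,
$$\operatorname{err}(W_t)+\operatorname{sv}_{\alpha_t}(W_t)\le C\,\frac{\xi_0+\log S_t}{S_t^{1/3}}.\tag{8}$$

**Case (II).** Let $\alpha_k^*<\alpha<1$ and $0<\omega<(1-\alpha)/2$. There are a regular problem with balanced classes and symmetric noise of rate $\omega$, and constants $\epsilon,\bar\eta>0$, with the following property. If $\alpha_t\equiv\alpha$ and $\eta_t\le\bar\eta$ for all large $t$, then for every $W_0$,
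$$\Pr\big[\operatorname{err}(W_t)>\epsilon\text{ for infinitely many }t\big]=1.\tag{9}$$

*Proof of Case (I).* Let $T$ be the first time that $W_t\notin\mathcal K(\epsilon_1)$ or $r_t<R$. By Lemma 1(d), we can make $\delta_0$ as small as needed through the choice of $\epsilon$.

*Growth of the norm.* The function $\|W\|^3$ is convex, and its Hessian has norm $6\|W\|$. Since $g_t$ is bounded, for $t<T$ we have
$$0\le r_{t+1}^3-r_t^3-3\eta_tr_t\langle g_t,W_t\rangle\le C\eta_t^2r_t\|g_t\|^2.\tag{10}$$
By (4) and (5), $\mathbb Er_{t\wedge T}^3\le CS_t$. Define the martingale
$$M_t=\sum_{n<t\wedge T}3\eta_nr_n\big(\langle g_n,W_n\rangle-\mathbb E_n\langle g_n,W_n\rangle\big).$$
By (4) and Jensen's inequality,
$$\mathbb E(M_{t+1}-M_t)^2\le C\eta_t\,\mathbb E[r_t\mathbf 1\{t<T\}]\le C\eta_tS_t^{1/3}.$$
The lower bounds in (5) and (10) give $r_t^3\ge2c_1S_t+M_t$ for $t\le T$, with a constant $c_1>0$.

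We use the Hájek–Rényi–Chow inequality (Chow, 1960). For a square-integrable martingale starting at zero and positive nondecreasing numbers $a_t$, it states that
$$\Pr[\exists t:|M_t|\ge a_t]\le\sum_{t\ge0}\frac{\mathbb E(M_{t+1}-M_t)^2}{a_{t+1}^2}.$$
With $a_t=c_1S_t$, the sum is at most $C\sum_t\eta_tS_{t+1}^{-5/3}\le C/r_0^2$. Outside an event of this probability,
$$r_t^3\ge c_1S_t\quad\text{for all }t\le T.\tag{11}$$

*Distance from the true ray.* Put $\Gamma_t=\cosh(\theta\xi_t)$, where $0<\theta\le1$. The Hessian of $\cosh(\theta\|W^\perp\|)$ has norm at most $\theta^2\cosh(\theta\xi)$. For $t<T$, Taylor's theorem with (4) and (5) gives
$$\mathbb E_t\Gamma_{t+1}-\Gamma_t\le\frac{\eta_t}{r_t}\Big[\theta\,\frac{\sinh(\theta\xi_t)}{\xi_t}(C-c\xi_t)+C\theta^2\cosh(\theta\xi_t)\Big].$$
Fix $\theta\le c/(4C)$. Since $\tanh1>1/2$, the bracket is nonpositive when $\xi_t\ge\max(2C/c,1/\theta)$. It is bounded otherwise. Thus $\mathbb E_t\Gamma_{t+1}\le\Gamma_t+C\eta_t$, and
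$$Y_t=\Gamma_{t\wedge T}/S_t^2+C/S_t$$
is a nonnegative supermartingale. By the maximal inequality, it reaches $\Gamma_0$ with probability at most $Y_0/\Gamma_0\le C/r_0^3$. Outside this event,
$$\xi_t\le\xi_0+\theta^{-1}\log(2S_t^2)\quad\text{for all }t\le T.\tag{12}$$

*Conclusion.* Suppose (11) and (12) hold. For $t\le T$, they give
$$r_t\ge cr_0,\qquad\xi_t/r_t\le C\big(\delta_0+r_0^{-1}\log r_0\big).$$
For small $\delta_0$ and large $r_0$, this means $r_t\ge R$ and $\xi_t/r_t\le\epsilon_1/2$. If $T$ were finite, we would also have $\langle W_T,W^*\rangle\ge r_{T-1}/2-C>0$. Then $W_T\in\mathcal K(\epsilon_1)$, contradicting the definition of $T$. Hence $T=\infty$.

Lemma 1(c) now gives $\operatorname{err}(W_t)\le C\xi_t/r_t$. A sieving error requires either a wrong prediction or a kept label other than $y'$. By Lemmas 1(a) and 2(a), the latter has probability at most $C/r_t$. Together with (11) and (12), this proves (8). ∎

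*Proof of Case (II).* Constants may now depend on $\alpha$. Let $\chi(a)=(1-|a|)_+$ be the triangular density. Draw $x_1,\dots,x_k$ independently from a Lipschitz, compactly supported density $f$, to be chosen below. Let $F$ be its distribution function, and set $H^*(x)=\arg\max_{j\le k}x_j$. Add one feature that the true classifier ignores:
$$x_{k+1}=\mu+\zeta,\qquad\mu=\Big(x_1-\max_{2\le j\le k}x_j\Big)_+,$$
where $\zeta$ is independent with density $\chi$. Apply symmetric noise of rate $\omega$. This problem is regular and has balanced classes. At $W=rW^*$,
$$z_j=\lambda\Big(x_j-\frac1k\sum_{l\le k}x_l\Big),\qquad\lambda=\frac r{\sqrt{k-1}}.$$

*Large weights shrink.* Put $m=1/\alpha_k^*\in\{2,3\}$ and $\beta=\log(m\alpha)>0$. Each label has conditional probability at least $\omega/k$, and $\sum_l(z_{(1)}-z_l)=kz_{(1)}$. By (2) and Lemma 2(b),
$$\mathbb E\langle g,W\rangle\le\mathbb E\Phi(z)-\omega\,\mathbb E\big[z_{(1)}\mathbf 1\{\Delta_m\le\beta\}\big].\tag{13}$$

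We first evaluate the right side at $W=rW^*$ as $r\to\infty$. The gap between the two largest of $x_1,\dots,x_k$ has a bounded continuous density on $[0,\infty)$, whose value at zero is
$$D=k(k-1)\int f^2F^{k-2}.$$
By (3) and Lemma 1(a), $\mathbb E\Phi\le(D+o(1))/\lambda$.

The largest $m$ of these coordinates, $a_1\ge\dots\ge a_m$, have joint density
$$\frac{k!}{(k-m)!}f(a_1)\cdots f(a_m)F(a_m)^{k-m}.$$
Given $a_m=a$, the condition $\Delta_m\le\beta$ restricts $a_1,\dots,a_{m-1}$ to a set of volume $(\beta/\lambda)^{m-1}/(m-1)!$. On this set, the conditional mean of $z_{(1)}/\lambda$ is
$$\frac{k-m}k\,\frac{\Lambda(a)}{F(a)}+O(1/\lambda),\qquad\Lambda(a):=\mathbb E(a-x_1)_+.$$
Dominated convergence yields
$$\mathbb E\big[z_{(1)}\mathbf 1\{\Delta_m\le\beta\}\big]=(L_m+o(1))\beta^{m-1}\lambda^{2-m},\qquad L_m=m\binom{k-1}m\int f^mF^{k-m-1}\Lambda>0.$$
For $m=2$ and any $f$, the right side of (13) is therefore at most $-cr^{2-m}$ for large $r$. The same holds for $m=3$ provided that
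$$\omega\log^2(3\alpha)\,L_3>D.\tag{14}$$

To satisfy (14), take $f(a)=[\chi(a/s)+\chi((a-1)/s)]/(2s)$ with $s\le1/4$. Then $D\le k^2/(2s)$. On the upper bump, $F\ge1/2$, $\Lambda\ge3/8$, and $\int f^3=1/(16s^2)$. Thus $L_3/D\to\infty$ as $s\to0$. Fix $s$ so that (14) holds.

By Lemma 1(a) and (b), moving from $rW^*$ to a model of the same norm in $\mathcal K(\epsilon_0)$ changes the right side of (13) by at most $C\delta r^{2-m}$. Hence there are $\epsilon_2\in(0,\epsilon_0]$ and $R_2\ge1$ such that
$$\mathbb E\langle g,W\rangle\le-c/r\qquad\text{for }W\in\mathcal K(\epsilon_2),\ r\ge R_2.\tag{15}$$

*Bounded weights drift off the true ray.* Let $W=rW^*$ with $r\ge0$, and consider a point with $\mu>0$. The true class is 1, and label 1 is kept. If no other label is kept, then $\mathbb E[v_1\mid x]=(1-\omega)(1-p_1)>0$. If another label is kept, then $p_1\le(1+\alpha)/2$, and
$$\mathbb E[v_1\mid x]\ge(1-\omega)(1-p_1)-\omega p_1=1-\omega-p_1>0.$$
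On this ray $v$ is independent of $\zeta$. It follows that $\mathbb Eg_{1,k+1}=\mathbb E[v_1\mu]>0$.

The map $W\mapsto\mathbb Eg$ is continuous at each point of the ray. Indeed, each function $p_i-p_j-\alpha$ is analytic in $x$ and equals $-\alpha$ where $x_i=x_j$. Its zero set is therefore null, so $\Pr[E_C=\alpha]=0$ and dominated convergence applies. By compactness, after decreasing $\epsilon_2$, there is $c_2>0$ with
$$\mathbb Eg_{1,k+1}\ge c_2\qquad\text{for }W\in\mathcal K(\epsilon_2),\ r\le R_2+1.\tag{16}$$

*Escape.* Define
$$V(W)=K(r-R_2)_+^3-W_{1,k+1},$$
which is bounded below for every $K>0$. Let $W\in\mathcal K(\epsilon_2)$. If $r\le R_2+1$, then (15) and (16) give $\mathbb E\langle g,\nabla V\rangle\le-c_2$. If $r>R_2+1$, then (15) gives
$$\mathbb E\langle g,\nabla V\rangle\le-3Kc/(R_2+1)^2+C,$$
which is also at most $-c_2$ for a sufficiently large $K$.

The Hessian of $V$ has norm at most $6Kr$. Lemmas 1(a) and 2(a) give $\mathbb E\|g\|^2\le C\min(1,1/r)$. So, if $\bar\eta$ is small enough, then whenever $W_t\in\mathcal K(\epsilon_2)$ and $\eta_t\le\bar\eta$,
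$$\mathbb E_tV(W_{t+1})\le V(W_t)-c_2\eta_t+CK\eta_t^2\le V(W_t)-c_2\eta_t/2.$$

Fix a large $t_0$, and let $T'$ be the first time $t\ge t_0$ at which $W_t\notin\mathcal K(\epsilon_2)$. Summing the last inequality gives
$$\mathbb E\sum_{t_0\le t<T'}\eta_t\le\frac2{c_2}\big(\mathbb EV(W_{t_0})-\inf V\big)<\infty.$$
Since $\sum_t\eta_t=\infty$, the time $T'$ is finite almost surely. This holds for every large $t_0$, so $W_t$ is outside $\mathcal K(\epsilon_2)$ infinitely often. Lemma 1(d) gives (9). ∎

In Case (I), the norm requirement can be met by rescaling the initial model, which does not change its predictions. Case (II) holds even if training starts at the exact true classifier with arbitrarily large weights, and even if the step sizes tend to zero.

## 4 Evaluation

We examine the scope of Theorem 1 analytically. We first consider a feature density that is not tuned to the threshold, and then compare sieving rules.

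**Effect of the number of classes.** The narrow bumps in the proof make three-way ties frequent. Increasing the number of classes has the same effect.

**Corollary 1.** Fix $\alpha\in(1/3,1)$ and $0<\omega<(1-\alpha)/2$. For all sufficiently large $k$, the conclusion of Case (II) holds for the construction above with $f=\chi$.

*Proof.* The choice of $f$ was used only to obtain (14). For the triangular density, $f\le\sqrt{2(1-F)}$, with equality on $[0,1]$. By Jensen's inequality,
$$D\le k(k-1)\int_0^1\sqrt{2(1-q)}\,q^{k-2}dq\le\sqrt{2k}.$$
On $[0,1]$ we have $\Lambda\ge1/6$. Hence
$$L_3\ge\binom{k-1}3\int_{1/2}^1(1-q)q^{k-4}dq=(1+o(1))\frac k6,$$
and (14) holds for large $k$. ∎

**Effect of the sieving metric.** Consider two other rules for keeping a sample in (1):

- The *ratio rule* keeps it if $p_{\tilde y}/p_{y'}\ge(1-\alpha)/(1+\alpha)$. This uses the statistic of Zheng et al. (2020), with the threshold that matches CONFES for two classes.
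- The *floored rule* keeps it if $E_C\le\alpha$ and $p_{\tilde y}\ge\vartheta$, for a fixed $\vartheta\in(0,1/(3k)]$.

**Corollary 2.** For either rule and every $k\ge3$, Case (I) holds for all threshold schedules in $[0,1/2]$. The sieving error refers to the rule in use, and the constants may depend on $\vartheta$.

*Proof.* Both rules keep only labels that CONFES keeps. For the ratio rule this follows by writing it as $E_C\le\alpha(p_{y'}+p_{\tilde y})$. Both also keep every label that the two-class rule keeps, since such a label has $p_{\tilde y}\ge e^{-b}p_{y'}\ge1/(3k)$. Hence Lemma 2(a) and the treatment of ranks one and two in Lemma 3 remain valid.

Under either rule, a kept label has $z_{(1)}-z_{\tilde y}\le C$. If its rank is at least three, then $\Delta_3\le C$, which has probability $O(r^{-2})$. On this event $v$ and $\langle v,z\rangle$ are bounded. This proves (4) for all $\alpha\le1/2$. The rest of the proofs of Lemma 4 and Case (I) restrict the threshold only through $b\le\log3$. ∎

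## 5 Discussion and Conclusion

We determined the thresholds at which online confidence-error sieving is locally consistent for all regular problems. They form the interval $[0,1/3]$ for four or more classes and $[0,1/2]$ for three. The endpoint is set by rare samples of very large loss. At weight norm $r$, three-way ties are only an $O(r^{-2})$ fraction of the data, yet they can reverse the growth of the model's confidence. A small sieving error at one step therefore does not imply that training will converge.

**CONFES versus LRT.** For $k\ge4$ and $1/3<\alpha\le1/2$, the problem in Case (II) separates the two metrics. From the same warm start and with the same step sizes, the ratio rule converges with high probability and CONFES almost surely does not. This is compatible with the favorable experiments of Torkzadehmahani et al. (2023), whose reported default thresholds start at $0.2$ or below and decay to zero. Their schedules lie in the range of Case (I), which also shows that decay to zero is unnecessary for convergence in our setting.

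**Limitations.** The results concern linear logits, deterministic clean labels and fresh samples. Case (I) requires a warm start, and its constants depend on the problem. Case (II) shows that the error returns above a fixed level infinitely often, but does not show that it stays there. The original algorithm also reuses a finite dataset, freezes the sieve for an epoch and duplicates the kept samples. Extending the theorem to that procedure, and to networks that learn their features, remains open.
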